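# A short proof of consistency for nearest-neighbor Precision Recall curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision-recall curves compare a generative model with its target in terms of both fidelity and diversity. Sykes, Simon & Rabin (2024) estimate these curves with a $k$-nearest-neighbor (kNN) classifier and state that the estimator is consistent for all pairs of distributions. In this paper, we give a short, self-contained proof. The number of real samples among the $k$ nearest neighbors of a point lies between two binomial counts with the same mean, and what remains is a deterministic statement about averages over balls. We use no earlier result on nearest neighbors, no exponential inequality and no differentiation theorem, and we allow atoms and distance ties. The proof covers every finite value of the trade-off parameter $\lambda$. The original statement also includes $\lambda=\infty$, where we prove its first assertion and disprove its second.

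## 1. Introduction

We consider the problem of comparing a real distribution $P$ with a generated distribution $Q$ from samples. Sajjadi et al. (2018) proposed to do so with a precision-recall (PR) curve, and Simon et al. (2019) identified each point of this curve with the optimal risk of a weighted classification problem. Popular metrics such as those of Kynkäänniemi et al. (2019) and Naeem et al. (2020) target only the ends of the curve. Sykes et al. (2024) extended them to whole curves. Their main theorem asserts that the kNN variant is consistent when $k\to\infty$ and $k/n\to0$. It is restated for $\lambda\in\mathbb R^+$ in Sykes et al. (2025, Theorem 5).

The original proof imports the asymptotic risk at fixed $k$ from Devroye et al. (1996, Chapter 5), and then lets $k$ grow using Hoeffding's inequality. Most of the work is thus in the imported result. Moreover, the outcome is an iterated limit, which does not by itself cover a choice such as $k=\sqrt n$. The joint limit can be reached through the theorem of Stone (1977), or through differentiation of measures (Cérou & Guyader, 2006; Chaudhuri & Dasgupta, 2014). Both routes analyze the random neighborhood of a query. Both are also written for i.i.d. labeled pairs, so they must be adapted to two samples of fixed size.

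Our contribution is a proof in which the random neighborhood is removed at the first step, by one variance computation made directly on the two samples. Its closest ancestor is the comparison of the kNN ball with a ball of fixed mass, which Devroye et al. (1994) used to prove strong consistency. We combine a two-sample form of that comparison with the cone bound of Devroye & Györfi (1985), which we reprove, and find that no further kNN theory is needed. We then settle the endpoint $\lambda=\infty$.

## 2. Recap on PR curves and their estimation

Let $P,Q$ be arbitrary Borel probability measures on $\mathbb R^d$, equipped with any norm. Finite dimension is implicit in the original proof, and kNN rules can be inconsistent without it (Cérou & Guyader, 2006). We write
$$\mu=P+Q,\qquad \eta=\frac{dP}{d\mu}\in[0,1],\qquad \|g\|_1=\int|g|\,d\mu .$$

### 2.1 The curve as a Bayes risk

For $\lambda\in[0,\infty)$, the precision is
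$$\alpha_\lambda=(\lambda P\wedge Q)(\mathbb R^d)=\int\min(\lambda\eta,\,1-\eta)\,d\mu ,$$
and $\alpha_\infty=\lim_{\lambda\to\infty}\alpha_\lambda$. The recall is $\alpha_\lambda/\lambda$, so we discuss precision only.

A classifier $f:\mathbb R^d\to\{0,1\}$ has error rates $\mathrm{fpr}(f)=\int(1-f)\,dP$ and $\mathrm{fnr}(f)=\int f\,dQ$. Its risk is
$$R_\lambda(f)=\lambda\,\mathrm{fpr}(f)+\mathrm{fnr}(f)=\int\big[\lambda\eta\,(1-f)+(1-\eta)f\big]\,d\mu\;\ge\;\alpha_\lambda. \tag{1}$$

### 2.2 The kNN estimator

**Classifiers.** The training set consists of $n$ i.i.d. points $\mathcal X$ from $P$ and, independently, $n$ i.i.d. points $\mathcal Y$ from $Q$. Given a query $z$, rank these $2n$ points by distance to $z$. For $1\le k\le n$, let $A(z)$ be the number of points of $\mathcal X$ among the first $k$, and call $\hat\eta=A/k$ the *score*. The classifiers of Sykes et al. (2024) are
$$f_\gamma=\mathbb 1\{\gamma A\ge k-A\}=\mathbb 1\{(1+\gamma)\hat\eta\ge1\},$$
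with a strict inequality when $\gamma<1$, and $f_\infty=\mathbb 1\{A\ge 1\}$. The asymptotically optimal parameters form the set
$$\Gamma^*_\lambda=\operatorname*{arg\,min}_{\gamma\in[0,\infty]}\ \lim_{k\to\infty,\ k/n\to0}\mathbb E\,R_\lambda(f_\gamma).$$
Where a limit does not exist, it may be read as either a lower or an upper limit.

**Ties.** The original statement leaves distance ties unspecified. We break them at random, as in Chaudhuri & Dasgupta (2014): each training point receives an independent uniform *mark* in $(0,1)$, and smaller marks come first. Appendix B.2 treats the other natural convention, in which all tied points are counted.

**Splitting.** Let $\hat R_\lambda=\lambda\,\widehat{\mathrm{fpr}}+\widehat{\mathrm{fnr}}$ be the empirical risk on an independent validation set with $m$ i.i.d. points from each distribution. The estimator is
$$\hat\alpha_\lambda=\min_{f\in\mathscr F}\hat R_\lambda(f),$$
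where $\mathscr F$ consists of the $f_\gamma$ and the two constant classifiers. Our results also hold without the constants.

## 3. Re-interpretation and simplification

We first show that the score is a noisy version of a deterministic average of $\eta$, and then that this average converges to $\eta$.

### 3.1 Fixed-mass interpretation

Put $t=k/n$. Let $r(z)$ be the smallest radius for which the closed ball around $z$ has $\mu$-mass at least $t$. The open ball $B(z)=\{x:\|x-z\|<r(z)\}$ then has mass at most $t$.

Define $w(z,\cdot)$ to be $1$ on $B(z)$, a constant $\theta(z)\in[0,1]$ on the sphere $\|x-z\|=r(z)$, and $0$ elsewhere. The constant is chosen so that
$$\int w(z,x)\,d\mu(x)=t, \tag{2}$$
with $\theta(z)=0$ if the sphere is null. The function $r$ is 1-Lipschitz, so $w$ is Borel by Fubini's theorem. The associated average is
$$Tg(z)=\frac1t\int w(z,x)\,g(x)\,d\mu(x).$$

**Proposition 3.1.** *For every $z$, we have $\mathbb E\big(\hat\eta(z)-T\eta(z)\big)^2\le 1/k$.*

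*Proof.* Select a training point $x$ if its mark is less than $w(z,x)$. Let $S$ and $S'$ count the selected points of $\mathcal X$ and of $\mathcal Y$. These variables are binomial, with means $M=k\,T\eta(z)$ and $k-M$.

The selected points form an initial segment of the ranking. If there are at most $k$ of them, then $S\le A(z)$ and $S'\le k-A(z)$. Otherwise both inequalities are reversed. In either case,
$$A(z)\ \text{ lies between }\ S\ \text{ and }\ k-S'.$$
Both ends have mean $M$, so
$$\mathbb E\big(A(z)-M\big)^2\le\operatorname{Var}S+\operatorname{Var}S'\le\mathbb ES+\mathbb ES'=k.\qquad\square$$

### 3.2 Convergence of the averages

The next statement involves no sample. Its proof uses the cones of Stone (1977) in the fixed-mass form of Devroye & Györfi (1985). See Györfi et al. (2026) for a recent account without ties, and Collins et al. (2020) for general norms.

**Proposition 3.2.** *$\|T\eta-\eta\|_1\to0$ as $t\to0$.*

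*Proof.* We first bound $T$ on $L^1(\mu)$, uniformly in $t$. By compactness, the unit sphere splits into finitely many Borel pieces of diameter less than $1$, say $C$ of them. Fix a point $x$ and a piece $U$, and set
$$E=\{z=x+su:\ u\in U,\ 0<s\le r(z)\}.$$
If $z=x+su$ and $z'=x+s'u'$ lie in $E$ and $s'\le s$, then
$$\|z-z'\|\le(s-s')+s'\|u-u'\|<s\le r(z).$$
So for any two points of $E$, one lies in the open ball $B(\cdot)$ of the other. Hence $\mu(E)^2\le2\int_E\mu(B(z))\,d\mu(z)\le2t\,\mu(E)$, that is, $\mu(E)\le2t$.

The $C$ sets $E$ cover all $z\ne x$ with $w(z,x)>0$, and $w(x,x)\,\mu\{x\}\le t$ by (2). Therefore $\int w(z,x)\,d\mu(z)\le(2C+1)t$, and Fubini's theorem gives $\|Th\|_1\le(2C+1)\|h\|_1$ for all $h\in L^1(\mu)$.

Now let $g$ be bounded and continuous. For $z$ in the topological support of $\mu$, hence for $\mu$-almost every $z$, we have $r(z)\to0$ and so $Tg(z)\to g(z)$. By dominated convergence, $\|Tg-g\|_1\to0$. Consequently
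$$\limsup_{t\to0}\|T\eta-\eta\|_1\le(2C+2)\,\|\eta-g\|_1 .$$
The right side can be made arbitrarily small, since bounded continuous functions are dense in $L^1(\mu)$. $\square$

### 3.3 Consistency of the curve

Since $\mu$ has total mass $2$, the two propositions give
$$\mathbb E\|\hat\eta-\eta\|_1\le\frac2{\sqrt k}+\|T\eta-\eta\|_1\longrightarrow0\qquad\text{as }k\to\infty,\ k/n\to0. \tag{3}$$

**Theorem 3.3.** *Let $\lambda\in[0,\infty)$, and let $k\to\infty$, $k/n\to0$ and $m\to\infty$. Then, for all $P$ and $Q$:*

1. *$\mathbb E\,R_\lambda(f_\lambda)\to\alpha_\lambda$, and $\lambda\in\Gamma^*_\lambda$.*
2. *$\mathbb E|\hat\alpha_\lambda-\alpha_\lambda|\to0$, and in particular $\mathbb E\,\hat\alpha_\lambda\to\alpha_\lambda$. More precisely,*
$$\mathbb E|\hat\alpha_\lambda-\alpha_\lambda|\le(1+\lambda)\Big(\frac2{\sqrt k}+\|T\eta-\eta\|_1+m^{-1/3}\Big).$$

The theorem follows from (3) and two standard facts: the excess risk of $f_\lambda$ is at most $(1+\lambda)\|\hat\eta-\eta\|_1$, and empirical frequencies converge uniformly over thresholds. Appendix A proves both and completes the argument.

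## 4. A counterexample at the extreme precision

The theorem of Sykes et al. (2024) also allows $\lambda=\infty$. With the convention $\infty\cdot0=0$, the estimator becomes
$$\hat\alpha_\infty=\min\{\widehat{\mathrm{fnr}}(f):\ f\in\mathscr F,\ \widehat{\mathrm{fpr}}(f)=0\},$$
which is also the limit of $\hat\alpha_\lambda$ as $\lambda\to\infty$. The assertion $\infty\in\Gamma^*_\infty$ remains true (Appendix B.1). Consistency fails for every choice of $k$, so the restriction to finite $\lambda$ in item 2 is necessary.

**Proposition 4.1.** *Let $P$ be uniform on $[0,1]$, $Q=\delta_0$ and $m=n$. Then $\alpha_\infty=0$, but for any sequence $1\le k\le n$,*
$$\liminf_{n\to\infty}\mathbb E\,\hat\alpha_\infty\ge e^{-2}(1-e^{-1}).$$

*Proof.* The measures are mutually singular, so $\alpha_\lambda=0$ for all $\lambda$. Consider the event that all points of $\mathcal X$ exceed $2/n$ and some validation point $x$ from $P$ is at most $1/n$. Its probability is
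$$(1-2/n)^n\big(1-(1-1/n)^n\big)\longrightarrow e^{-2}(1-e^{-1}).$$
On this event, all of $\mathcal Y$ is ranked before all of $\mathcal X$, both from $x$ and from $0$. Thus $A(x)=A(0)=0$, and $f(x)=f(0)$ for every $f\in\mathscr F$. The constraint $\widehat{\mathrm{fpr}}(f)=0$ forces $f(x)=1$, hence $\widehat{\mathrm{fnr}}(f)=f(0)=1$. So $\hat\alpha_\infty\ge1$ on this event. $\square$

## 5. Discussion and perspectives

### 5.1 What has been removed

Stone's proof uses three probabilistic arguments. Conditional independence of the labels controls the noise, exchangeability of the query with the sample makes the cone bound applicable, and a law of large numbers shrinks the random radius.

The proof of Chaudhuri & Dasgupta (2014) conditions on the $(k+1)$-th neighbor and applies two exponential bounds. It then invokes almost-everywhere differentiation of measures, which for general measures on $\mathbb R^d$ rests on the Besicovitch covering theorem.

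Here Proposition 3.1 replaces all of these probabilistic steps, as well as the passage from i.i.d. labeled pairs to two samples. Only one deterministic radius per query remains, so an $L^1$ bound suffices in place of a differentiation theorem.

### 5.2 Other sampling regimes

The bound in Theorem 3.3 holds for all $k\le n$ and all $m$. It therefore also yields the iterated limit of the original proof, in which the sample sizes grow first and $k$ grows afterwards.

Independence between $\mathcal X$ and $\mathcal Y$ is never used in proving Theorem 3.3. The theorem thus applies to i.i.d. pairs, such as a real image and an image generated from its caption, provided that the split keeps each pair together.

## 6. Conclusion

We have derived the consistency of the kNN precision-recall estimator from a binomial variance bound and the $L^1$ convergence of averages over balls of fixed mass. The result holds for all distributions on $\mathbb R^d$ and all finite $\lambda$. At the extreme precision, the estimator can be inconsistent even on the real line.

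## Appendix A. Proof of Theorem 3.3

**Item 1.** We use the usual plug-in argument (cf. Devroye et al., 1996, Theorem 2.2). In (1), the costs of the labels $0$ and $1$ differ by $s=(1+\lambda)\eta-1$, while $f_\lambda$ follows the sign of $\hat s=(1+\lambda)\hat\eta-1$. Wherever $f_\lambda$ picks the costlier label, $s\hat s\le0$, so the extra cost is $|s|\le|s-\hat s|$. Integrating,
$$\alpha_\lambda\le\min_{f\in\mathscr F}R_\lambda(f)\le R_\lambda(f_\lambda)\le\alpha_\lambda+(1+\lambda)\|\hat\eta-\eta\|_1. \tag{4}$$
By (3), $\mathbb E\,R_\lambda(f_\lambda)\to\alpha_\lambda$. No $f_\gamma$ has risk below $\alpha_\lambda$, so $\lambda\in\Gamma^*_\lambda$.

**Item 2.** Condition on the training set and its marks. Every $f\in\mathscr F$ thresholds the same real function $\hat\eta$. By the Glivenko–Cantelli bound below, applied to the scores of each validation sample,
$$\mathbb E\Big|\hat\alpha_\lambda-\min_{f\in\mathscr F}R_\lambda(f)\Big|\le\mathbb E\max_{f\in\mathscr F}\big|\hat R_\lambda(f)-R_\lambda(f)\big|\le(1+\lambda)\,m^{-1/3}.$$
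Together with (3) and (4), this proves the theorem. $\square$

**The Glivenko–Cantelli bound.** *For $m$ i.i.d. real variables, the supremum over half-lines of the absolute difference between empirical frequency and probability has mean at most $m^{-1/3}$.*

For completeness, we recall the classical comparison with the Cramér–von Mises statistic. By the quantile transform, the supremum is at most $D=\sup_{u\in[0,1]}|G(u)-u|$, where $G$ is the empirical distribution function of $m$ uniform variables. As $G$ is nondecreasing, $|G(v)-v|\ge|G(u)-v|$ for $v$ between $u$ and $G(u)$. Squaring and integrating over that interval gives $D^3\le3\int_0^1(G(v)-v)^2\,dv$. Hence
$$(\mathbb ED)^3\le\mathbb ED^3\le3\int_0^1\frac{v(1-v)}m\,dv=\frac1{2m}.\qquad\square$$

## Appendix B. Additional results

Neither result below is used in the proof of Theorem 3.3.

### B.1 The assertion $\infty\in\Gamma^*_\infty$

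Here $R_\infty(f)$ equals $\mathrm{fnr}(f)$ if $\mathrm{fpr}(f)=0$, and $+\infty$ otherwise. Let $X,X'\sim P$ and $Y\sim Q$ be independent.

*Case 1: $\|Y-X\|\le\|X'-X\|$ with positive probability.* For each $x$ in a set of positive $P$-mass, there is then a $c$ with $Q(\|\cdot-x\|\le c)>0$ and $P(\|\cdot-x\|\ge c)>0$. With positive probability, all of $\mathcal Y$ is within distance $c$ of $x$, all of $\mathcal X$ is at distance at least $c$, and $\mathcal Y$ carries the $n$ smallest marks. On that event $A(x)=0$, so $f_\gamma(x)=0$ for all $\gamma$. Thus $\mathbb E\,R_\infty(f_\gamma)=+\infty$ for all $\gamma$ and $n$, and $\Gamma^*_\infty=[0,\infty]$.

*Case 2: $\|Y-X\|>\|X'-X\|$ almost surely.* Then $\mathrm{fpr}(f_\infty)=0$ almost surely. Let $F$ and $F'$ be the topological supports of $P$ and $Q$. By continuity, $\|y-x\|\ge\|x'-x\|$ for all $x,x'\in F$ and $y\in F'$. If some $y$ lies in $F\cap F'$, taking $x=y$ shows that $F=\{y\}$, and the almost sure strict inequality gives $Q\{y\}=0$. So $Q(F)=0$, whether or not the supports meet.

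Each $z\in F'\setminus F$ is the center of a ball with zero $P$-mass and positive $Q$-mass. Since $k/n\to0$, this ball contains at least $k$ points of $\mathcal Y$ with probability tending to $1$, and then $A(z)=0$. By dominated convergence, $\mathbb E\,R_\infty(f_\infty)\to0$, so $\infty\in\Gamma^*_\infty$. $\square$

### B.2 Counting all tied points

Let $N\ge k$ be the number of training points in the closed kNN ball around $z$, and let $\bar\eta(z)$ be the proportion of them that belong to $\mathcal X$. We show that $\mathbb E\|\bar\eta-\eta\|_1\to0$. Appendix A, with $\bar\eta$ in place of $\hat\eta$, then gives the convergence statements of Theorem 3.3 and $\lambda\in\Gamma^*_\lambda$ for this convention.

Let $A_j(z)$ count the points of $\mathcal X$ among the first $j$, and average over the marks:
$$\varphi_j(z)=\mathbb E[A_j(z)\mid\mathcal X,\mathcal Y]-j\,\eta(z).$$
Then $\bar\eta-\eta=\varphi_N/N$ and $|\varphi_{j+1}-\varphi_j|\le1$. Moreover, $j\mapsto\varphi_j$ is affine on $[k,N]$, because tied points are ranked in uniformly random order.

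Fix $\delta\in(0,1)$ and put $\ell=\lceil\delta k\rceil\le k$. If $N\le k+\ell$, then $|\varphi_N|\le|\varphi_k|+\ell$. Otherwise, $\varphi_N=\varphi_k+(N-k)(\varphi_{k+\ell}-\varphi_k)/\ell$. In both cases,
$$|\bar\eta-\eta|\le\frac\ell k+\frac{2|\varphi_k|+|\varphi_{k+\ell}|}{\ell}.$$
By Jensen's inequality and (3), applied with $k$ and with $k+\ell$ neighbors, both $\mathbb E\|\varphi_k\|_1$ and $\mathbb E\|\varphi_{k+\ell}\|_1$ are $o(k)$. Hence $\limsup\mathbb E\|\bar\eta-\eta\|_1\le2\delta$, and $\delta$ is arbitrary. $\square$
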